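\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TED}{\mathrm{TED}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Ti}{Ti}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Transductive Experimental Design as Facility Location: The Best Kernel and Its Sharp Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Facility location selection and Transductive Experimental Design (TED) are two ways of choosing $M$ points to label. We ask how well the second can imitate the first when its kernel is ours to choose. We determine the best approximation ratio over all continuous kernels up to a factor $1+o(1)$ as $M\to\infty$, uniformly in the dimension, and show that the covariance of L\'evy's Brownian motion attains it. In high dimension the ratio is $(2+o(1))\sqrt{\ln M}$. If one kernel must serve all budgets, the best ratio is exactly $2$ on the line, $\pi$ in the plane and $4$ in space. The proof also gives the asymptotically sharp constant in Pitt's strong local nondeterminism inequality for $M$ observations in $d$ dimensions.
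\end{abstract}

\begin{IEEEkeywords}
Training Data Selection, Facility Location, Transductive Experimental Design, Information Losses, Local Nondeterminism.
\end{IEEEkeywords}

\section{Introduction}
When labels are expensive, a training set must be chosen from the unlabelled data alone. Facility location selection minimizes the average distance from a data point to its nearest labelled point. Transductive Experimental Design (TED) minimizes the average prediction variance under a kernel. Foggo and Yu \cite{fy} relate both objectives to information losses, using two separate arguments under different hypotheses.

Their work suggests a question. TED has an infinite dimensional free parameter, the kernel. \emph{Is facility location simply TED for a well chosen kernel?} More precisely, how small can a kernel make the worst ratio between the facility location cost of TED's selection and the optimal cost?

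We answer this question for every dimension $d$ and every large budget $M$. The best ratio is $(1+O(\ln\ln M/\ln M))\Lambda(d,M)$ for an explicit function $\Lambda$, whose two extreme regimes are
\[
\Lambda(d,M)\sim 2\sqrt{\ln M}\quad (d\gg\ln M),\qquad
\Lambda(d,M)\sim \frac{2\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\quad (d\ll \ln M).
\]
One kernel, built from the Euclidean distance and having no bandwidth, attains this ratio. Theorem \ref{thm:main} gives the full statement, which covers every power of the distance strictly between $0$ and $2$.

The analysis has three further consequences. First, the same ratio measures how much TED's selection can inflate the minimax conditional total variation for Lipschitz class probabilities. Secondly, it separates the standard TED objective from the variant $\TED^{1/2}$ that appears in the bounds of \cite{fy}: no continuous kernel gives the variant a finite ratio. Finally, it determines how accurately $M$ observations outside a ball can predict a fractional Brownian field at the center of the ball (Theorem \ref{thm:c}).

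\section{Related Work}
TED was introduced by Yu, Bi and Tresp \cite{ted}, and geometric selection was brought to deep learning by Sener and Savarese \cite{sener}. Some links between the two families are known. Johnson, Moore and Ylvisaker \cite{jmy} obtain minimax and maximin distance designs as limits of kernel designs with vanishing correlations. Shoham and Avron \cite{shoham} relate a criterion that includes TED to the coreset approach. We know of no earlier work that optimizes an approximation ratio over the kernel.

In probability, the comparison between prediction variance and nearest neighbor distance is called strong local nondeterminism. Pitt \cite[Lemma 7.1]{pitt} proved it for fractional Brownian fields, with a constant depending on the dimension. L\'evy showed that Brownian motion on Hilbert space is deterministic, so no positive constant works in all dimensions; spherical averages are the classical tool here \cite{levy,mckean}. With unlimited observations, the constant is a value of the Green function of a power of the Laplacian on a ball, and can be read from Boggio's formula \cite{fgf,dg}. We rederive that value, called $\kappa_d$ below, and do not claim it as new.

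In metric geometry, the same comparison underlies volume-respecting embeddings \cite{feige,rao}. The closest result is due to Lee \cite{lee}. His bound for Euclidean sets contains a factor $(\log M)^{1/4}$ in distances, which corresponds to our order $\sqrt{\log M}$ in variances. These embedding results hold up to unspecified constant factors. Our contributions are the leading constant as a joint function of $d$ and $M$, and a matching lower bound for all continuous kernels that assumes only that the \emph{selected sets} are good.

Several of our tools are borrowed. They are Szeg\H{o}'s solution of the prediction problem by outer functions \cite{garnett}, Maurey's sampling argument \cite{pisier}, random projection \cite{jl}, and the averaging of kernels over a group \cite{amm}. The limit in Section \ref{sec:lower} is in the spirit of Falconer's tangent fields \cite{falconer}.

\section{Notation}
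Let $\X\subset\R^d$ be bounded with nonempty interior. A \emph{pool} is a finitely supported probability measure $\mathbb P$ on $\X$, whose weights allow for repeated data points. A \emph{training set} $S$ consists of $M$ points of its support, which is assumed to have more than $M$ points.

A \emph{kernel} is a continuous, symmetric, positive semidefinite function $k$ on $\X\times\X$. We write $k_x=k(x,\cdot)$ for its features, and
\[
P_S(x)=\dist(k_x,\spn\{k_s:s\in S\})
\]
for the power function. For $0<\beta\le1$, the objectives are
\[
Z_\beta(S)=\mathbb E_{\mathbb P}\dist(x,S)^{2\beta},\qquad
\TED(S)=\mathbb E_{\mathbb P}P_S(x)^2,\qquad
\TED^{1/2}(S)=\mathbb E_{\mathbb P}P_S(x).
\]
Facility location is the case $\beta=\frac12$. Up to normalization, the other two objectives are the unregularized ones of \cite{fy}.

Unless stated otherwise, $\beta\in(0,1)$ is fixed, and $C$ and the constants in $O(\cdot)$ depend only on $\beta$. Asymptotic statements are for large $M$. We put $n=d/2$, $b=\beta/2$ and $\varepsilon_M=\ln\ln M/\ln M$. The mass of a signed measure $\nu$ is $\int d\nu$.

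\section{Comparing Selection Methods}
\subsection{Measuring the Gap}
\begin{defn}
The \emph{approximation ratio} $\rho(k,M)$ is the supremum of $Z_\beta(S)/\min_{S'}Z_\beta(S')$ over all pools and all training sets $S$ that minimize $\TED$.
\end{defn}

The answer will be stated in terms of the following function.

\begin{defn}
Let $\Ti(u)=\int_0^u t^{-1}\arctan t\,dt$, and for $\tau\geq 0$ let
\[
\Psi(\tau)=\int_0^n\ln\Big(1+\frac{\tau^2}{s^2}\Big)ds
=n\ln\Big(1+\frac{\tau^2}{n^2}\Big)+2\tau\arctan\frac n\tau .
\]
Let $\tau_0>0$ solve $\Psi(\tau_0)=\ln M$. We define
\[
\kappa_d=\frac{\Gamma(n)}{2\Gamma(1-\beta)\Gamma(n+\beta)},\qquad
\Lambda(d,M)=\frac1{\kappa_d}\exp\Big(-\frac{2\beta}{\pi}\Ti\Big(\frac n{\tau_0}\Big)\Big).
\]
\end{defn}

We have $\Psi'(\tau)=2\arctan(n/\tau)$, so $\pi\tau-\tau^2/n\le\Psi(\tau)\le\pi\tau$ and $\tau_0\ge(\ln M)/\pi$. Integration by parts gives
\begin{equation}\label{eq:Lam}
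\ln(\kappa_d\Lambda)=-\frac\beta\pi\int_0^\infty\frac{(\Psi(\tau)-\ln M)_+}{\tau^2}\,d\tau,
\qquad
0\le\frac{\partial\ln\Lambda}{\partial\ln M}=\frac{\beta}{\pi\tau_0}\le\frac{\beta}{\ln M}.
\end{equation}
If $d/\ln M\to0$, then $n/\tau_0\to0$ and $\Lambda\sim1/\kappa_d$. If $d/\ln M\to\infty$, then $\pi\tau_0=(1+O(\ln M/d))\ln M$, and the identity $\Ti(u)=\frac\pi2\ln u+\Ti(1/u)$ gives
\begin{equation}\label{eq:high}
\Lambda(d,M)=2\Gamma(1-\beta)\Big(\frac{\ln M}{\pi}\Big)^{\beta}\Big(1+O\Big(\frac{\ln M}d\Big)\Big).
\end{equation}

\subsection{Links to Information Losses}
Let $\bar\delta=\mathbb E_{\mathbb P}\frac12\sum_y|p(y|x)-\hat p(y|x)|$ be the conditional total variation of an estimator $\hat p$. This is the quantity through which \cite{fy} measures the quality of a training set. As in that paper, the estimator sees $p(\cdot|s)$ for $s\in S$. The upper bound in the next lemma is a non-asymptotic form of its Theorem 1.

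\begin{lem}\label{lem:minimax}
Consider two classes, with $p(1|\cdot)$ ranging over the $L$-Lipschitz functions from $\X$ to $[0,1]$, where $L\diam\X\le\frac12$. The smallest worst-case value of $\bar\delta$ attainable from $S$ is $LZ_{1/2}(S)$.
\end{lem}
\begin{proof}
The nearest neighbor estimator errs by at most $L\dist(x,S)$ at $x$. Conversely, the admissible functions $\frac12\pm L\dist(\cdot,S)$ agree on $S$, and the errors of any estimator on these two functions sum to at least $2LZ_{1/2}(S)$.
\end{proof}

For $\beta=\frac12$, therefore, $\rho(k,M)$ is exactly the worst factor by which TED's selection inflates this minimax error.

\section{The Distance Kernel Tracks Facility Location}
\subsection{The Distance Kernel}
Let $\theta$ be uniform on the unit sphere of $\R^d$ and let $\Omega(t)=\mathbb E\cos(t\theta_1)$. For $0<\Re z<1$, the standard formulas
\[
\mathbb E|\theta_1|^{2z}=\frac{\Gamma(n)\Gamma(z+\frac12)}{\sqrt\pi\,\Gamma(n+z)},\qquad
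\int_0^\infty\frac{1-\cos t}{t^{1+2z}}\,dt=\frac{\sqrt\pi\,\Gamma(1-z)}{2^{1+2z}z\,\Gamma(z+\frac12)}
\]
give
\begin{equation}\label{eq:a}
a(z):=\int_0^\infty\frac{1-\Omega(t)}{t^{1+2z}}\,dt=\frac{\Gamma(n)\Gamma(1-z)}{2^{1+2z}z\,\Gamma(n+z)}.
\end{equation}
Let $\phi(x)$ be the function $(t,\theta)\mapsto1-e^{it\langle\theta,x\rangle}$. We view it in the $L^2$ space of the measure $(2a(\beta))^{-1}t^{-1-2\beta}dt\,d\theta$, with its real inner product. Then $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=|x-y|^{2\beta}$.

For a signed measure $\mu$ of mass zero, put $\En(\mu)=\|\int\phi\,d\mu\|^2$. When $\mu$ is finitely supported,
\begin{equation}\label{eq:energy}
\En(\mu)=-\frac12\iint|x-y|^{2\beta}d\mu(x)d\mu(y).
\end{equation}

\begin{defn}
Let $c(d,M)$ be the infimum of $\En(\delta_x-\nu)/\dist(x,S)^{2\beta}$ over all $S\subset\R^d$ with $1\le|S|\le M$, all $x\notin S$, and all signed measures $\nu$ of mass one on $S$. For $\beta=1$ we use the same definition, with $\En$ given by (\ref{eq:energy}).
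\end{defn}

This is the best constant in Pitt's inequality for $M$ observations of a fractional Brownian field, taken modulo constants.

Fix a point $o$ with $\dist(o,\X)\ge\diam\X$. The \emph{distance kernel} is
\[
k^\circ(x,y)=\tfrac12\big(|x-o|^{2\beta}+|y-o|^{2\beta}-|x-y|^{2\beta}\big).
\]

\begin{lem}\label{lem:sandwich}
For the kernel $k^\circ$, every training set satisfies $c(d,M+1)Z_\beta(S)\le\TED(S)\le Z_\beta(S)$. In particular, $\rho(k^\circ,M)\le1/c(d,M+1)$.
\end{lem}
\begin{proof}
The kernel has the feature map $\phi(x)-\phi(o)$. Hence $P_S(x)$ is the distance from $\phi(x)$ to the affine hull of $\phi(S\cup\{o\})$. Since $\dist(x,S\cup\{o\})=\dist(x,S)$ on $\X$, both inequalities hold pointwise.
\end{proof}

\subsection{Prediction Theory and Technical Lemmas}
It remains to compute $c(d,M)$. We will show that being limited to $M$ points is nearly equivalent to observing all spherical averages with noise of variance about $1/M$. The noisy problem can be solved by Szeg\H{o}'s method.

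We work in the half-plane $\Pi=\{\Re z<b\}$, and regard functions on its boundary $z=b+i\tau$ as functions of $\tau$. Harmonic measure at $0$ is the probability measure $d\omega=b\,d\tau/(\pi|z|^2)$. We use two standard facts \cite[Ch.~II]{garnett}.
\begin{itemize}
\item[(H1)] If $N$ is bounded and analytic in $\Pi$, then $\ln|N(0)|\le\int\ln|N|\,d\omega$.
\item[(H2)] Let $h\in L^2(\R)$ be positive, with $\ln h\in L^1(\omega)$. There is an analytic $F$ on $\Pi$, unique up to a unimodular factor, such that $\ln|F|$ is the Poisson integral of $\ln h$. It has the form $F(z)=\int_0^\infty f(y)e^{(z-b)y}dy$, with $2\pi\|f\|_2^2=\|h\|_2^2$.
\end{itemize}
Define
\[
Q(z)=\frac{\Gamma(1-z)\Gamma(n+\beta)}{\Gamma(n+\beta-z)},\qquad w(\tau)=\kappa_d|Q(b+i\tau)|^2 .
\]
The function $Q$ is analytic and zero-free on $\overline\Pi$, and $Q(0)=1$.

Call a finite signed measure $\nu$ on $\{|x|\ge1\}$ \emph{admissible} if it has mass one and $B_\nu:=\int|x|^\beta d|\nu|<\infty$. Its transform $N_\nu(z)=\int|x|^{2z}d\nu$ is bounded and analytic in $\Pi$, and $N_\nu(0)=1$.

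\begin{lem}\label{lem:radial}
Every admissible $\nu$ satisfies $\En(\delta_0-\nu)\ge\int|N_\nu|^2w\,d\omega$. Equality holds if $\nu$ is invariant under the orthogonal group.
\end{lem}
\begin{proof}
Let $g(t)=\int(1-\Omega(t|x|))d\nu(x)$. Jensen's inequality in $\theta$ gives
\[
\En(\delta_0-\nu)\ge\frac1{2a(\beta)}\int_0^\infty g(t)^2t^{-1-2\beta}dt,
\]
with equality in the invariant case. On $\Re z=b$ we have $\int g(t)t^{-1-2z}dt=a(z)N_\nu(z)$, and this integral converges absolutely because $B_\nu<\infty$. By Plancherel's theorem in the variable $\ln t$, the right side above is
\[
\frac1{2\pi a(\beta)}\int|aN_\nu|^2d\tau=\frac{1}{\beta a(\beta)}\int|z\,a(z)|^2|N_\nu|^2d\omega .
\]
On this line $\bar z=\beta-z$, so $|\Gamma(n+z)|=|\Gamma(n+\beta-z)|$. Substituting (\ref{eq:a}) shows that $|z\,a(z)|^2/(\beta a(\beta))=w$.
\end{proof}

\begin{lem}\label{lem:Q}
The following hold for every $d\geq 1$.
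\begin{itemize}
\item[(i)] $\ln|Q|$ is the Poisson integral of its boundary values. In particular, $\int\ln w\,d\omega=\ln\kappa_d$.
\item[(ii)] $|Q'/Q|\le C\ln(2+d)$ on $\overline\Pi$.
\item[(iii)] $\ln w(\tau)=-\Psi(|\tau|)+O(\ln(2+|\tau|))$.
\end{itemize}
\end{lem}
\begin{proof}
By Stirling's formula, $\ln|Q(z)|-(1-n-\beta)\ln|1-z|$ is a bounded harmonic function. Both it and $\ln|1-z|$ are Poisson integrals of their boundary values, which gives (i).

For (ii), write $Q'(z)/Q(z)=\int_1^{n+\beta}\sum_{j\ge0}(s+j-z)^{-2}ds$. The integrand is $O(1/s)$ on $\overline\Pi$.

For (iii), note that $w(0)$ is a constant multiple of $\Gamma(n)\Gamma(n+2b)/\Gamma(n+b)^2$, so $\ln w(0)=O(1)$. Let $g(s)=\ln(1+\tau^2/s^2)$, a decreasing function. For $s\ge\frac12$, the product formula for $\Gamma$ gives
\[
\ln\frac{\Gamma(s)^2}{|\Gamma(s+i\tau)|^2}=\sum_{j\ge0}g(s+j)=\int_s^\infty g+O(\ln(2+|\tau|)).
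\]
Applying this at $s=1-b$ and $s=n+b$ gives $\ln w(\tau)=-\int_{1-b}^{n+b}g+O(\ln(2+|\tau|))$. Changing the limits to $0$ and $n$ introduces an error of the same order.
\end{proof}

We will use two noise levels, one for each direction of the estimate:
\[
\sigma_-(\tau)=\frac1{(1+\tau^2)M\ln^2M},\qquad \sigma_+(\tau)=\frac{(1+\tau^2)\ln^3M}{M}.
\]

\begin{lem}\label{lem:G}
The numbers $G_\pm=\exp\int\ln(w+\sigma_\pm)\,d\omega$ satisfy $G_\pm=(1+O(\varepsilon_M))/\Lambda(d,M)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:Q}, we have $\ln(G_\pm/\kappa_d)=\int\ln(1+\sigma_\pm/w)\,d\omega$ and
\[
\ln(\sigma_\pm/w)=\Psi(|\tau|)-\ln M+O\big(\ln\ln M+\ln(2+|\tau|)\big).
\]
Let $\tau_1=(\ln M)/(2\pi)$. For $|\tau|\le\tau_1$ we have $\Psi\le\frac12\ln M$, so the integrand is $O(M^{-1/3})$. For $|\tau|>\tau_1$ we use $\ln(1+e^t)=t_++O(1)$. Replacing the integrand by $(\Psi-\ln M)_+$ on that range costs
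\[
O\Big(\int_{\tau_1}^\infty\frac{\ln\ln M+\ln\tau}{\tau^2}\,d\tau\Big)=O(\varepsilon_M).
\]
Finally, replacing $d\omega$ by $b\,d\tau/(\pi\tau^2)$ costs $O(\tau_0^{-2})$, because $\Psi(\tau)\le\pi\tau$. By (\ref{eq:Lam}), the resulting integral is $-\ln(\kappa_d\Lambda)$.
\end{proof}

The next lemma is where the number of points enters the lower bound. Nearby points may carry huge coefficients of opposite signs, so $N_\nu$ cannot be bounded term by term.

\begin{lem}\label{lem:few}
If $\nu$ is admissible and supported on at most $M$ points, where $M\ge2$, then
\[
|N_\nu(b+i\tau)|^2\le C(1+\tau^2)\,M\ln M\;\En(\delta_0-\nu).
\]
\end{lem}
\begin{proof}
\emph{Step 1: reducing the dimension.} Let $S$ be the support of $\nu$. Let $R$ be a $D\times d$ matrix with independent $\mathcal N(0,1/D)$ entries, where $D=\lceil C\ln M\rceil$. With probability at least $\frac12$, $R$ preserves all distances in $S\cup\{0\}$ within a factor of $2$ \cite{jl}. Let $\mu$ be the image of $\delta_0-\nu$ under $R$. The expectation of $|Rx|^{2\beta}$ is $|x|^{2\beta}$ times a constant that is at most one. Hence $\mathbb E\,\En(\mu)\le\En(\delta_0-\nu)$ by (\ref{eq:energy}). Since $\En(\mu)\geq0$, Markov's inequality lets us fix an $R$ that preserves distances as above and has $\En(\mu)\le3\En(\delta_0-\nu)$.

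\emph{Step 2: splitting the energy.} On $\R^D$, let $g_r$ be the probability density proportional to $(1-|y|/r)_+$, and let $v_r$ be the volume of a ball of radius $r$. Direct integration gives
\[
v_r\|g_r\|_2^2=\frac{2(D+1)}{D+2},\qquad v_r\|\partial_1g_r\|_2^2=\frac{(D+1)^2}{Dr^2}.
\]
Thus $v_r\|g_r-g_r(\cdot-y)\|_2^2$ is a function of $|y|/r$ that is at most $4\min(1,D|y|^2/r^2)$. Its integral against $r^{2\beta-1}dr$ equals $\lambda|y|^{2\beta}$ for some $\lambda\le CD$. By (\ref{eq:energy}),
\[
\int_0^\infty v_r\|g_r*\mu\|_2^2\,r^{2\beta-1}dr=\lambda\En(\mu).
\]
For $l\in\mathbb Z$, let $\En_l$ be the same integral with the $L^2$ norm restricted to $A_l=\{2^{l-2}\le|y|\le2^{l+2}\}$. Let $M_l$ count the points of $RS$ with $2^{l-3}\le|y|\le2^{l+3}$. Then
\begin{equation}\label{eq:sums}
\sum_l\En_l\le5\lambda\En(\mu),\qquad \sum_lM_l\le7M .
\end{equation}

\emph{Step 3: splitting the test function.} Define $h$ on $RS$ by letting $h(Rx)$ be the real part of $|x|^{\beta+2i\tau}$. The imaginary part is treated identically. On the points with $2^{l-1}\le|y|\le2^{l+1}$, the function $h$ is bounded by $C2^{l\beta}$ and has Lipschitz constant at most $C(1+|\tau|)2^{l(\beta-1)}$. Extend it from these points to $\R^D$ with the same bounds, and multiply by $(1-|\log_2|y|-l|)_+$. We obtain a function $h_l$ supported in $\{2^{l-1}\le|y|\le2^{l+1}\}$, with
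\[
\Lip(h_l)\le L_l,\qquad\|h_l\|_\infty\le2^lL_l,\qquad L_l=C(1+|\tau|)2^{l(\beta-1)}.
\]
The multipliers sum to one away from the origin, so $\Re N_\nu(b+i\tau)=-\sum_l\int h_l\,d\mu$.

\emph{Step 4: one annulus.} Fix $q\in(0,\frac18]$ with $2q^{1-\beta}<1$. By averaging, for each $j\ge1$ there is $r_j\in[2^{l-1}q^j,2^lq^j]$ such that
\[
v_{r_j}\|g_{r_j}*\mu\|_{L^2(A_l)}^2\le2\En_l\,r_j^{-2\beta}.
\]
Let $f_0=h_l$ and $f_j=f_{j-1}-g_{r_j}*f_{j-1}$. By induction, $\Lip(f_j)\le2^jL_l$ and $\|f_j\|_\infty\le(2q)^j2^lL_l$. Each $f_j$ is supported in $A_l$, because $\sum_j r_j\le2^l/7$. It follows that $h_l=\sum_{j\ge1}g_{r_j}*f_{j-1}$, with uniform convergence.

Within $A_l$, the function $g_{r_j}*\mu$ vanishes outside $M_l$ balls of radius $r_j$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\Big|\int h_l\,d\mu\Big|
&\le\sum_{j\ge1}\|f_{j-1}\|_\infty\sqrt{M_lv_{r_j}}\,\|g_{r_j}*\mu\|_{L^2(A_l)}\\
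&\le\sqrt{2M_l\En_l}\sum_{j\ge1}(2q)^{j-1}2^lL_l\,(2^{l-1}q^j)^{-\beta}
\le C(1+|\tau|)\sqrt{M_l\En_l}.
\end{align*}
Sum over $l$, apply Cauchy--Schwarz again, and use (\ref{eq:sums}).
\end{proof}

In the other direction, sampling turns an admissible measure into one on $M$ points.

\begin{lem}\label{lem:sample}
For every admissible $\nu$ and $M\ge2$, we have $c(d,M)\le\En(\delta_0-\nu)+4B_\nu^2/(M-1)$.
\end{lem}
\begin{proof}
Fix a unit vector $x_0$. Draw $X_1,\dots,X_{M-1}$ independently from $|x|^\beta d|\nu|/B_\nu$. With $s=d\nu/d|\nu|$, put
\[
\nu'=\delta_{x_0}+\frac{B_\nu}{M-1}\sum_j\frac{s(X_j)}{|X_j|^{\beta}}(\delta_{X_j}-\delta_{x_0}).
\]
This measure has mass one and lives on a set of at most $M$ points whose distance from $0$ is one. The vector $\int\phi\,d\nu'$ has mean $\int\phi\,d\nu$. Its variance is at most $4B_\nu^2/(M-1)$, because $\|\phi(X_j)-\phi(x_0)\|\le2|X_j|^\beta$. Some outcome therefore satisfies the bound.
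\end{proof}

\subsection{The Sharp Constant}
\begin{thm}\label{thm:c}
For all $d$ and $M$ we have $c(d,M)\ge\kappa_d$. Moreover, uniformly in $d\geq1$,
\[
c(d,M)=\frac{1+O(\varepsilon_M)}{\Lambda(d,M)}.
\]
\end{thm}
\begin{proof}
\emph{Lower bounds.} By translating and scaling, we may take $x=0$ and $\dist(0,S)=1$. Then $\nu$ is admissible. Jensen's inequality and (H1) give
\[
\int|N_\nu|^2W\,d\omega\ge\exp\int\ln W\,d\omega
\]
for both $W=w$ and $W=w+\sigma_-$. The first choice, with Lemmas \ref{lem:radial} and \ref{lem:Q}(i), gives $\En(\delta_0-\nu)\ge\kappa_d$. The second, with Lemmas \ref{lem:radial} and \ref{lem:few}, gives
\[
\Big(1+\frac C{\ln M}\Big)\En(\delta_0-\nu)\ge\int|N_\nu|^2(w+\sigma_-)\,d\omega\ge G_- .
\]
Now apply Lemma \ref{lem:G}.

\emph{Upper bound.} If $d>M$, then $c(d,M)=c(M,M)$, since any $M+1$ points lie in an $M$-dimensional affine subspace. In view of (\ref{eq:high}), we may assume $d\le M$.

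Apply (H2) to $h^2=G_+/(w+\sigma_+)$. Then $|F(0)|=1$, and we normalize so that $F(0)=1$. Since $h$ is even, $F$ is real on the real axis and $f$ is real. Also $\|f\|_2^2\le CG_+M/\ln^3M$.

By Lemma \ref{lem:Q}(i), the function
\[
U=\ln\frac{G_+}{\kappa_d|FQ|^2}
\]
is the Poisson integral of $\ln(1+\sigma_+/w)$, so $U\ge0$. By Lemma \ref{lem:G} and $d\le M$, we have $U(0)=\ln(G_+/\kappa_d)=O(\ln M)$.

Let $s=1/\ln^2M$. Comparing Poisson kernels gives $U(-s)\le(1+s/b)U(0)$, and hence $|F(-s)Q(-s)|^2\ge1-C/\ln M$. By Lemma \ref{lem:Q}(ii),
\[
|Q(z)/Q(z-s)|=1+O(1/\ln M)\quad\text{on }\overline\Pi .
\]
In particular, $|F(-s)|\ge1-C/\ln M$.

Let $\nu$ be the orthogonally invariant signed measure under which $y=\ln|x|^2$ has density $f(y)e^{-(b+s)y}/F(-s)$ on $(0,\infty)$. Its transform is $N_\nu(z)=F(z-s)/F(-s)$, so it has mass one. By Cauchy--Schwarz,
\[
B_\nu^2\le C\|f\|_2^2/s\le CG_+M/\ln M .
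\]
On the boundary line, the inequality $U(z-s)\ge0$ gives $|N_\nu|^2w\le(1+C/\ln M)G_+$. Lemmas \ref{lem:radial} and \ref{lem:sample} now yield $c(d,M)\le(1+C/\ln M)G_+$, and Lemma \ref{lem:G} completes the proof.
\end{proof}

\section{No Kernel Tracks Facility Location More Closely}\label{sec:lower}
We now turn to arbitrary kernels. A kernel could select good sets without its objective resembling $Z_\beta$, and it need have no symmetry. We will extract a limiting feature map from it by zooming in, and then symmetrize that map. The three lemmas of this section allow $0<\beta\le1$, and their constants may depend on everything that is held fixed.

\subsection{From Selected Sets to Feature Maps}
For a finite set $T$ and $x\in T$, let
\[
r_T(x)=\frac{P_{T\setminus\{x\}}(x)^2}{\dist(x,T\setminus\{x\})^{2\beta}}.
\]

\begin{defn}
A kernel is \emph{$\rho$-balanced} at budget $M$ if $0<r_T(y)\le\rho\,r_T(x)$ for every $T\subset\X$ of size $M+1$ and all $x,y\in T$.
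\end{defn}

\begin{lem}\label{lem:bal}
If $\rho=\rho(k,M)$ is finite, then $k$ is $\rho$-balanced at budget $M$.
\end{lem}
\begin{proof}
Let $x$ minimize $r_T$, let $y\ne x$, and let $t>0$. A training set in $T$ omits one point. Up to a common factor, we can weight $T$ so that omitting $y$ has $Z_\beta$-cost $t$ and omitting any other point has cost $1$. If $t\,r_T(y)\ge r_T(x)$, then omitting $x$ minimizes $\TED$, and so $1\le\rho t$. This rules out $r_T(x)=0$. Taking $t=r_T(x)/r_T(y)$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:avg}
Let $e$ map $\R^d$ into a Hilbert space. Suppose that $\|e(x)-e(y)\|^2\le|x-y|^{2\beta}$ for all $x,y$, and that
\[
\dist(e(x),\aff e(S))^2\ge c\,\dist(x,S)^{2\beta}
\]
whenever $1\le|S|\le m$. Then $c\le c(d,m)$.
\end{lem}
\begin{proof}
Write $\En_\gamma(\mu)=-\frac12\iint\gamma\,d\mu\,d\mu$. Consider the symmetric functions $\gamma$ that satisfy three conditions:
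\begin{itemize}
\item $0\le\gamma(x,y)\le|x-y|^{2\beta}$;
\item $\En_\gamma(\mu)\ge0$ for all finitely supported $\mu$ of mass zero;
\item $\En_\gamma(\delta_x-\nu)\ge c\dist(x,S)^{2\beta}$ for all $\nu$ of mass one on a set $S$ of at most $m$ points.
\end{itemize}
They form a convex set that is compact under pointwise convergence and contains $\|e(x)-e(y)\|^2$. The set is preserved by $\gamma\mapsto s^{-2\beta}\gamma(sOx+v,sOy+v)$ for $s>0$, orthogonal $O$, and $v\in\R^d$.

The Markov--Kakutani theorem says that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Apply it to the translations, and then to the dilations acting on the translation invariant members. We obtain a member that is translation invariant and homogeneous of degree $2\beta$. It is continuous, because its square root is a pseudometric dominated by $|x-y|^\beta$. Averaging over the orthogonal group gives a member $\alpha|x-y|^{2\beta}$ with $\alpha\le1$. Hence $c\le\alpha\,c(d,m)$.
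\end{proof}

\begin{lem}\label{lem:zoom}
Let $k$ be $\rho$-balanced at budget $M$. If $\ell\ge2$ and $m\ge1$ are integers with $\ell(m+1)\le M-1$, then $\rho\,c(d,m)\ge1-1/\ell$.
\end{lem}
\begin{proof}
Since every $r_T$ is positive, any $M+1$ distinct points have linearly independent features. Fix an interior point $x_0$ and scale $k$ so that $\|k_{x_0}\|=1$. Put $\psi(x)=k_x/\|k_x\|$, so that $P_S(x)=\|k_x\|\dist(\psi(x),\spn\psi(S))$.

\emph{Step 1: a H\"older bound.} Fix a set $B\subset\X\setminus\{x_0\}$ of $M$ points, and let $y\ne y'$ be near $x_0$. For $p\in B$, consider $T=(B\setminus\{p\})\cup\{y,y'\}$. The values of $r_T$ on $B\setminus\{p\}$ are bounded independently of $y$ and $y'$. Balance therefore gives $P_{T\setminus\{y\}}(y)\le C|y-y'|^\beta$.

Let $v_x$ be the component of $k_x$ orthogonal to $k_{y'}$. Write $v_y=v^\perp+\sum_{p\in B}t_pv_p$, with $v^\perp$ orthogonal to all the $v_p$. Then
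\[
P_{T\setminus\{y\}}(y)^2=\|v^\perp\|^2+t_p^2\dist\big(v_p,\spn\{v_{p'}:p'\in B\setminus\{p\}\}\big)^2 .
\]
By continuity and linear independence, the last distance is bounded below for $y'$ near $x_0$. Letting $p$ vary gives $\|v_y\|\le C|y-y'|^\beta$. The angle between $\psi(y)$ and $\psi(y')$ is acute and has sine $\|v_y\|/\|k_y\|$. Hence $\|\psi(y)-\psi(y')\|\le C|y-y'|^\beta$ near $x_0$.

\emph{Step 2: zooming in.} Fix a unit vector $v\in\R^d$. For $\xi\in\R^d$ and large $j$, put
\[
\pi_j(\xi)=x_0+2^{-j}v+4^{-j}\xi,\qquad u_j(\xi)=4^{j\beta}\big(\psi(\pi_j\xi)-\psi(\pi_j0)\big).
\]
For large $j$, the copies $\pi_j(F)$ of a fixed finite set $F$ are much farther from each other than their diameters. In the sets built below, a point of a copy thus has its nearest neighbor in the same copy.

By Step 1, the maps $u_j$ are uniformly H\"older on bounded sets. A diagonal argument gives a subsequence, to which we restrict from now on, with the following properties. First, $u_j(\xi)$ converges weakly to some $u(\xi)$ for every $\xi$. Second, the weakly null remainders $e_j=u_j-u$ satisfy
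\[
\langle e_j(\xi),e_j(\eta)\rangle\to\langle e(\xi),e(\eta)\rangle
\]
for some map $e$ from $\R^d$ into a Hilbert space. The number
\[
\alpha=\sup_{\eta\ne\eta'}\frac{\|e(\eta)-e(\eta')\|^2}{|\eta-\eta'|^{2\beta}}
\]
is finite. We abbreviate $\int e\,d\mu$ to $e(\mu)$, and likewise for $e_j$ and $u_j$.

\emph{Step 3: the limit is not degenerate.} Suppose that $\alpha=0$. Fix $\eta\ne\eta'$ and put $\mu=\delta_\eta-\delta_{\eta'}$. Let $j'$ be the index following $j$, and let $F_j=\pi_j\{\eta,\eta'\}\cup\pi_{j'}\{\eta,\eta'\}$. Let $W_j$ be the span of the four features of $F_j$. Along a further subsequence, orthonormal bases of the $W_j$ converge weakly. Let $W$ be the span of their limits.

Since $\dim W\le4$, among any $M+1$ points other than $x_0$ there is a set $A$ of $M-3$ points whose features are independent modulo $W$. The unit sphere of the span of these features stays a positive distance from $W_j$ for large $j$. Otherwise, compactness would produce a unit vector of that span lying in $W$. For $T=A\cup F_j$, it follows that $r_T$ stays bounded below on $A$.

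On the other hand, $u_j(\mu)-u_{j'}(\mu)=e_j(\mu)-e_{j'}(\mu)$ tends to zero in norm. This vector is $4^{j\beta}\psi(\pi_j\eta)$ plus a combination of the other features of $F_j$, so $r_T(\pi_j\eta)\to0$. This contradicts balance. Hence $\alpha>0$.

\emph{Step 4: comparing a configuration with a pair.} Let $1\le|S|\le m$, $\xi\notin S$, and $\mu=\delta_\xi-\nu$, where $\nu$ has mass one on $S$. Fix $\eta\ne\eta'$ and $\epsilon>0$. For large indices $j_1<\dots<j_\ell$, let $T_0$ be the union of the $\ell$ copies $\pi_{j_i}(S\cup\{\xi\})$, padded with points of $B$ to size $M-1$. Let $x=\pi_{j_1}\xi$.

The other copies let us cancel the weak limit $u(\mu)$:
\[
u_{j_1}(\mu)-\frac1{\ell-1}\sum_{i\ge2}u_{j_i}(\mu)=e_{j_1}(\mu)-\frac1{\ell-1}\sum_{i\ge2}e_{j_i}(\mu).
\]
The left side is $4^{j_1\beta}\psi(x)$ plus a combination of the other features of $T_0$. Choosing the indices successively large makes the vectors on the right as nearly orthogonal as we wish, with norms near $\|e(\mu)\|$. We can therefore fix $T_0$ so that, for $T=T_0\cup\{\pi_j\eta,\pi_j\eta'\}$ and all large $j$,
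\[
r_T(x)\le\frac{\ell}{\ell-1}\,\frac{\|e(\mu)\|^2}{\dist(\xi,S)^{2\beta}}+\epsilon .
\]

Now let $j\to\infty$. By linear independence, the projection onto $\spn\psi(T_0\cup\{\pi_j\eta'\})$ converges in norm to the projection onto $V=\spn\psi(T_0\cup\{x_0\})$. Since $V$ is finite dimensional and $e_j$ is weakly null,
\[
|\eta-\eta'|^{2\beta}\lim_j r_T(\pi_j\eta)=\dist\big(u(\eta)-u(\eta'),V\big)^2+\|e(\eta)-e(\eta')\|^2 .
\]
Apply $r_T(\pi_j\eta)\le\rho\,r_T(x)$, let $\epsilon\to0$, and take the supremum over $\eta,\eta'$. This gives
\[
\|e(\mu)\|^2\ge\frac{1-1/\ell}{\rho}\,\alpha\dist(\xi,S)^{2\beta}.
\]
Lemma \ref{lem:avg}, applied to $e/\sqrt\alpha$, completes the proof.
\end{proof}

\subsection{The Optimal Approximation Ratio}
Combining the two halves of the analysis gives our main result.

\begin{thm}\label{thm:main}
Let $0<\beta<1$. Uniformly in $d$ and $\X$, both $\inf_k\rho(k,M)$ and $\rho(k^\circ,M)$ equal
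\[
\Big(1+O\Big(\frac{\ln\ln M}{\ln M}\Big)\Big)\Lambda(d,M).
\]
Moreover, in every dimension,
\[
\min_k\,\sup_M\rho(k,M)=\sup_M\rho(k^\circ,M)=\frac{2\Gamma(1-\beta)\Gamma(\frac d2+\beta)}{\Gamma(\frac d2)} .
\]
\end{thm}
\begin{proof}
Take $\ell=\lceil\ln M\rceil$ and $m=\lfloor(M-1)/\ell\rfloor-1$. Lemmas \ref{lem:sandwich}, \ref{lem:bal} and \ref{lem:zoom} give
\[
\frac{1-1/\ell}{c(d,m)}\le\inf_k\rho(k,M)\le\rho(k^\circ,M)\le\frac1{c(d,M+1)} .
\]
By (\ref{eq:Lam}), both $\Lambda(d,m)$ and $\Lambda(d,M+1)$ equal $(1+O(\varepsilon_M))\Lambda(d,M)$. The first claim now follows from Theorem \ref{thm:c}. For the second, that theorem bounds the right side by $1/\kappa_d$ for every $M$. It also shows that the left side tends to $1/\kappa_d$ when $d$ is fixed and $M\to\infty$.
\end{proof}

For facility location, $\beta=\frac12$. Equation (\ref{eq:high}) then gives $(2+o(1))\sqrt{\ln M}$ in high dimension. The last formula of the theorem gives $2$, $\pi$ and $4$ for $d=1,2,3$.

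The roles of the two methods can be exchanged.

\begin{cor}
For strictly positive definite kernels, Theorem \ref{thm:main} also holds if $\rho(k,M)$ is replaced by the worst ratio $\TED(S)/\min_{S'}\TED(S')$ over all pools and all minimizers $S$ of $Z_\beta$.
\end{cor}
\begin{proof}
The inequalities in Lemma \ref{lem:sandwich} give the same upper bound, and show that $k^\circ$ is strictly positive definite. For the lower bound, weight a set $T$ of $M+1$ points so that all omissions have the same $Z_\beta$-cost. A ratio of $\rho$ then forces $\max r_T\le\rho\min r_T$, so Lemma \ref{lem:zoom} applies.
\end{proof}

\subsection{Notes}
\subsubsection{A Caveat on the Square Root}
Foggo and Yu observe that their bound involves $\TED^{1/2}$, whereas existing algorithms minimize $\TED$. For Lipschitz class probabilities, Lemma \ref{lem:minimax} and Theorem \ref{thm:main} give the standard objective a guarantee. The square-root objective has no such guarantee.

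\begin{cor}
Let $M\ge7$ and $d\ge1$. For every kernel, minimizing $\TED^{1/2}$ has an infinite approximation ratio for facility location. Likewise, minimizing $\TED$ has an infinite ratio for the squared distance objective $Z_1$.
\end{cor}
\begin{proof}
Define $r_T$ with $\beta=1$. If the first ratio were $\rho<\infty$, the proof of Lemma \ref{lem:bal}, applied to $\sqrt{r_T}$, would make $k$ $\rho^2$-balanced. If the second were finite, Lemma \ref{lem:bal} would apply directly. In either case, Lemma \ref{lem:zoom} with $\ell=m=2$ gives $c(d,2)>0$. But for $\beta=1$, equation (\ref{eq:energy}) gives $\En(\delta_0-\frac12\delta_v-\frac12\delta_{-v})=0$ for every $v$, so $c(d,2)=0$.
\end{proof}

\subsubsection{A Caveat on Scope}
The kernel may depend on $\X$ and $M$, but it is fixed before the pool is seen. Some such restriction is needed, since a kernel tailored to a weighted pool could simply encode its optimal training set. The lower bound is a worst-case statement, and its pools have very uneven weights. The upper bound holds for every pool and tolerates inexact optimization: by Lemma \ref{lem:sandwich}, minimizing $\TED$ within a factor $t$ multiplies the guarantee by at most $t$. We have not treated regularized TED.

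\section{Conclusion}
No kernel turns Transductive Experimental Design into facility location. The distance kernel comes asymptotically as close as any continuous kernel can, and it is exactly optimal when one kernel must serve every budget. The remaining gap is an explicit function of the dimension and the budget, and in high dimension it is $(2+o(1))\sqrt{\ln M}$.

\end{document}
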